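# The Regret–Fairness Frontier of LP-based Online Allocation beyond Finitely Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how consistently an online allocation policy can treat its customers while keeping regret small. There are $T$ i.i.d. orders, each accepted or rejected on arrival, and a fixed number of resources with capacities proportional to $T$. For finitely many order types, Chen, Li and Ye proposed tracking the analytic center to combine bounded regret with $O(\log T)$ cumulative unfairness. We allow an arbitrary unknown bounded distribution.

We measure *time inconsistency*, the cumulative mean-square deviation of the acceptance probabilities from their own time average. At almost every capacity, a damped re-solving algorithm has regret at most $R$ and time inconsistency $O(\sqrt{T/R})$, for any $C\log T\le R\le T/\log^2T$. At almost every capacity where the fluid value has nonzero Hessian, this is locally minimax optimal up to constants, so logarithmic inconsistency costs nearly linear regret. At those capacities, if the distribution is known, the optimal deviation from the analytic center is $\Theta(\sqrt T/R)$ for $C\log T\le R\le T^\alpha$, $\alpha<1/2$. The main tool is a distribution-free theorem: the population-weighted analytic center is pointwise Lipschitz in $L^1$ at almost every right-hand side.

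## 1 Introduction

A policy that learns while it allocates must revise its decisions, so identical customers may be treated differently because they arrive at different times. Chen, Li and Ye (2021) quantified this effect by *cumulative unfairness*, the total squared distance between the online acceptance probabilities and the analytic center of the fluid linear program. Their message, for a finite list of customer types, is that logarithmic unfairness costs essentially no reward. We ask whether this survives when customers have scores, bids or resource needs that do not come from a short list.

Consider a clinic that can treat half of its $T$ applicants. Each applicant has a benefit score drawn from an unknown smooth distribution.

- Rule a) admits the applicants above a cutoff that is updated as data arrive. Its regret is small, but applicants near the cutoff receive opposite answers on different days.
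- Rule b) admits by a fixed lottery. It is consistent over time, but its regret is linear.

A compromise is to randomize in a band of width $w$ around the cutoff. Heuristically, the band costs regret $Tw^2$ and takes $w^{-2}$ observations to locate. Until it is located, at least a fraction $w$ of the population is treated inconsistently. This suggests unfairness $1/w$ at regret $Tw^2$. We prove that this trade-off governs online linear programming in great generality.

### 1.1 Overview of Contributions

We compare acceptance rules in $L^q$ of the population. The case $q=1$ controls the accepted mass of every group, and $q=\infty$ protects the worst-treated type. We study the deviation $\mathrm{UF}_q$ from the analytic center and the time inconsistency $\mathrm{TI}_q\le2\,\mathrm{UF}_q$. The latter prescribes no target, so a lower bound on it cannot be avoided by choosing another fair solution.

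For every bounded distribution, almost every capacity is *regular* in the sense of Section 3.1. We call a regular capacity *curved* if the fluid value has nonzero Hessian there, and *flat* if the fluid value is locally affine.

| Capacity | Distribution | Regret | Fairness |
|---|---|---|---|
| regular | unknown | $R$ | $\mathrm{TI}_q=O((T/R)^{1-1/q})$ |
| curved | unknown | $R$ | $\mathrm{TI}_q=\Theta((T/R)^{1-1/q})$ |
| curved | unknown | unrestricted, or $O(\log T)$ | $\mathrm{UF}_q=\Theta(T^{1-1/q})$ |
| curved | known | $R$ | $\mathrm{UF}_q=\Theta((T/R^2)^{1-1/q})$ |
| regular | unknown | $O(\log T)$ | $\mathrm{UF}_1=O(\log T)$ |
| flat | unknown | $O(1)$ | $\mathrm{UF}_\infty=O(\log T)$ |

*Table 1. Here $q>1$, and the ranges of $R$ are given in Section 3.1. Lower bounds for unknown distributions are local minimax bounds. Constants depend on the instance.*

The contributions are as follows.

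- We determine the regret–fairness frontier at curved capacities, with no logarithmic gap. One algorithm attains it for all $q>1$.
- We explain when fairness is cheap. With finitely many types, almost every capacity is flat. With a bounded conditional reward density, almost every capacity with a scarce resource is curved.
- We prove a sensitivity theorem for the analytic center that involves neither a condition number nor the number of types.

At regular capacities that are neither flat nor curved, we show that the curved rate can be beaten. We do not determine the exact rate there.

### 1.2 Related Work

**Literature on fair online allocation.** The closest work is Chen, Li and Ye (2021). We take from it the unfairness criterion, the use of the analytic center, and the observation that surplus non-binding resources make re-solving drift. Gupta and Kamble (2021) extend the individual fairness of Dwork et al. (2012) across time. Sinclair et al. (2023) find the envy–efficiency frontier for dividing goods under a known distribution. Jaillet et al. (2024) obtain individual fairness in revenue management through grace periods. En et al. (2026) impose Lipschitz fairness within batches of finitely many types and obtain $O(\sqrt T)$ regret.

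**Literature on stability.** Holder et al. (2001) bound the sensitivity of the analytic center by a condition number of the constraint matrix. Such a number can diverge as columns are added. Our substitute uses a vertex-counting argument of Chazelle and Welzl (1989). In bandits, Chen and Lu (2026) and Wang et al. (2026) study a related trade-off between regret and the variability of pull counts across runs.

**Literature on online linear programming.** Our inventory analysis follows Jasin and Kumar (2012). Geometric re-solving and the view of prices as classifiers appear in Agrawal et al. (2014) and Molinaro and Ravi (2014). Li and Ye (2022), Bray (2025), and Chen and Wang (2025) prove polylogarithmic regret under conditions on continuous distributions. Zhang (2026) shows that degenerate instances can force polynomial regret. These results concern regret alone.

Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 states the supporting lemmas. Their proofs are in the appendix.

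## 2 Model, Performance Metric, and Algorithm

### 2.1 Problem Formulation

Orders $(r_t,a_t)\in[0,1]\times[0,1]^m$, $t=1,\dots,T$, are i.i.d. with an arbitrary Borel distribution $P$. The initial inventory is $Tb$, where $b\in(0,1]^m$ is the *capacity*. We write $P[f]=\int f\,dP$, use $|\cdot|$ for the maximum norm on vectors, and set
$$\delta=\tfrac14\min_i b_i .$$

A *rule* is a Borel function $y(r,a)\in[0,1]$. Before period $t$, a policy chooses a rule $y_t$ from the history and its own randomness. It then accepts the order ($x_t=1$) with probability $y_t(r_t,a_t)$. The final inventory $B_{T+1}=Tb-\sum_ta_tx_t$ must be nonnegative almost surely. Thus $y_t$ includes any rejections forced by a shortage.

The fluid value
$$V(d)=\max\{P[ry]:P[ay]\le d\}$$
is concave and nondecreasing. A *price* at $d$ is a vector $\lambda\ge0$ with $V(d)=\lambda^\top d+P[(r-a^\top\lambda)_+]$. For $d>0$, prices exist and are exactly the supergradients of $V$.

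### 2.2 Performance Measure

The regret is $\mathrm{Reg}=TV(b)-\mathbb E\sum_tr_tx_t$. Let $\|\cdot\|_q$, $1\le q\le\infty$, be the $L^q$ norm under the distribution generating the orders. With $y^*$ the analytic center defined in Section 3.1, set
$$\mathrm{UF}_q=\mathbb E\sum_{t}\|y_t-y^*\|_q^2,\qquad \mathrm{TI}_q=\frac1T\,\mathbb E\sum_{t<t'}\|y_t-y_{t'}\|_q^2 .$$
For a fixed finite support, all these norms are equivalent to the norm used by Chen, Li and Ye. Also, $\mathrm{TI}_2=\mathbb E\sum_t\|y_t-\bar y\|_2^2$, where $\bar y$ is the time average. For any rule $y$, even a random one,
$$\mathrm{TI}_q\le2\,\mathbb E\sum_t\|y_t-y\|_q^2. \tag{1}$$

### 2.3 LP-based Damped Algorithm

A *plan* $w=(y,s)$ consists of a rule and a slack vector $s\ge0$. Its *load* under a distribution $Q$ is $c_Q(w)=Q[ay]+s$.

Let $\psi:\mathbb R\to(0,1)$ be the inverse of $y\mapsto\frac1{1-y}-\frac1y$. It is increasing and $\frac18$-Lipschitz. A plan is *central* if there are $\lambda\ge0$ and $\nu\in\mathbb R^m$ such that
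$$y(r,a)=\begin{cases}1,&r>a^\top\lambda,\\ \psi(-a^\top\nu),&r=a^\top\lambda,\\0,&r<a^\top\lambda,\end{cases}$$
where $\nu_i\ge0$ whenever $\lambda_i=0$, and $s_i=0$ unless $\lambda_i=\nu_i=0$.

These are the optimality conditions for maximizing the integral of $\log y+\log(1-y)$ over the tied orders, within the optimal face. Unlike Chen, Li and Ye, we weight this barrier by the population and put no barrier on slacks. As a result, being central does not depend on the distribution.

**Lemma 1.** *Let $Q$ be any distribution of orders.*

*(a) A central plan is optimal at its own load, and its $\lambda$ is a price there.*

*(b) If $Q$ has finite support, every $d>0$ is the load of a central plan.*

*(c) Let $\hat Q$ be the empirical distribution of $t$ orders, and let $Z=\sup_w|c_{\hat Q}(w)-c_Q(w)|$ over convex combinations of central plans. Then $\mathbb EZ^4\le C_m/t^2$. The $Q$-loads of central plans are dense in the positive orthant.*

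The algorithm runs in epochs. Set $t_1=\lceil1/\delta\rceil$, assume $T\ge2t_1$, and define
$$n_k=\min(t_k,T-t_k),\qquad \ell_k=\lfloor\delta n_k\rfloor,\qquad t_{k+1}=t_k+\ell_k .$$
Epoch $k$ consists of periods $t_k+1,\dots,t_{k+1}$. Let $\hat c_k$ denote the load under the empirical distribution of the first $t_k$ orders.

**Algorithm 1 (Damped re-solving, with parameter $N\in[1,T]$).** Reject the first $t_1$ orders and set the virtual inventory to $\tilde B_1=(T-t_1)b$. For $k=1,2,\dots$:

1. Set $b^k=\tilde B_k/(T-t_k)$. If $\ell_k=0$ or $|b^k-b|>\delta$, reject all remaining orders and stop.
2. If $k=1$ or $n_k\le N$, the epoch is *plain*. Set $W_k=0$, $\eta_k=1$ and $d^k=b^k$.
3. Otherwise the epoch is *damped*. With $g_k=b^k-\hat c_k(\bar w_{k-1})$ and $0/0=0$, set
$$W_k=\delta\min\{1,N^{-1/2}(n_k/N)^{1/8}\},\qquad \eta_k=\frac{|g_k|}{|g_k|+W_k},\qquad d^k=b^k+W_k\frac{g_k}{|g_k|}.$$
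4. Compute a central plan $w_k$ with $\hat c_k(w_k)=d^k$. Set $\bar w_k=(y^k,s^k)=(1-\eta_k)\bar w_{k-1}+\eta_kw_k$.
5. Use $y^k$ throughout the epoch. Set $\tilde B_{k+1}=\tilde B_k-\ell_ks^k-\sum_{t_k<t\le t_{k+1}}a_tx_t$.

Step 4 is possible because every coordinate of $d^k$ is at least $2\delta$. Direct substitution gives
$$\hat c_k(\bar w_k)=b^k. \tag{2}$$
Whenever an epoch is run, each real inventory is at least the virtual one, and hence at least $3\delta(T-t_k)\ge\ell_k$. The algorithm is therefore feasible. Charging slack to the virtual inventory removes the need to detect non-binding resources.

## 3 Results and Analysis

### 3.1 Main Results

We call $b$ *regular* for $P$ if it has the following three properties.

**(R1)** There is a $K$ such that, for $0<\rho\le\delta$, any two central plans with loads within $\rho$ of $b$ satisfy $\|y-y'\|_1\le K\rho$.

Under (R1), central plans whose loads tend to $b$ converge to an optimal plan $(y^*,s^*)$, with the rules converging in $L^1$. We call $y^*$ the analytic center at $b$.

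**(R2)** There are a vector $\lambda$ and a symmetric negative semidefinite matrix $H$ such that every price at $d$ equals $\lambda+H(d-b)+o(|d-b|)$.

**(R3)** $\operatorname{Var}_P(v^\top ay^*)>0$ for every nonzero $v$ in the range of $H$.

A regular $b$ is *curved* if $H\ne0$, and *flat* if $V$ is affine near $b$.

**Theorem 1.** *For every $P$ and $K\ge1$, the set of $b\in(0,1]^m$ where (R1) fails with constant $K$ has outer Lebesgue measure at most $3(960m^2)^m/K$. Almost every $b$ is regular.*

Below, $c$ and $C$ are positive constants that may depend on $P$, $b$, $q$ and other fixed parameters. They do not depend on $T$, $N$ or $R$.

**Theorem 2.** *Let $b$ be regular. For every $N\in[1,T]$ and $q\in[1,\infty]$, Algorithm 1 satisfies*
$$\mathrm{Reg}\le C(T/N+\log T),\qquad \mathrm{TI}_q\le C(N^{1-1/q}+\log T).$$
*For $N=T$, the second bound also holds for $\mathrm{UF}_q$. If $b$ is flat and $N=T$, then $\mathrm{Reg}\le C$ and $\mathrm{UF}_\infty\le C\log T$.*

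A lower bound for learning must exclude policies tailored to a single distribution. Let $\mathcal N(\varepsilon)=\{Q:|dQ/dP-1|\le\varepsilon\}$ and fix $A\ge1$. Define the local minimax frontier
$$F_q(T,R)=\inf\Big\{\sup_Q\mathrm{TI}_q(\pi,Q)\ :\ \sup_Q\mathrm{Reg}(\pi,Q)\le R\Big\}.$$
Both suprema are over $\mathcal N(A\sqrt{R/T})$, and the policy $\pi$ may know $P$.

**Theorem 3.** *Let $b$ be regular, $q\in(1,\infty]$, and $A$ a sufficiently large constant.*

*(a) If $H\ne0$, then for all large $T$ and $C\log T\le R\le T/(\log T)^{q/(q-1)}$,*
$$c\,(T/R)^{1-1/q}\le F_q(T,R)\le C\,(T/R)^{1-1/q}.$$
*Algorithm 1 with $N$ of order $T/R$ attains the upper bound. The lower bound holds for all $1\le R\le cT$, even if each $y_t$ in $\mathrm{TI}_q$ is replaced by $\mathbb Ey_t$.*

*(b) If $H=0$ and $R=T^\alpha$ with $0<\alpha<1$, then $F_q(T,R)=o((T/R)^{1-1/q})$.*

In particular, at a curved capacity, a policy with $\mathrm{TI}_2=O(\log T)$ uniformly on a fixed neighborhood of $P$ has worst-case regret $\Omega(T/\log^2T)$ on that neighborhood.

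**Theorem 4.** *Let $b$ be curved, $q\in(1,\infty]$, and $T$ large.*

*(a) Every policy, whatever its regret, has $\mathrm{UF}_q\ge cT^{1-1/q}$ under some $Q\in\mathcal N(T^{-1/2})$. This holds whichever optimal rule of $Q$ serves as the target.*

*(b) Suppose $P$ is known, and $C\log T\le R\le T^\alpha$ for a fixed $\alpha<1/2$. The least $\mathrm{UF}_q$ among policies with regret at most $R$ is $\Theta((T/R^2)^{1-1/q})$.*

### 3.2 Flat, Curved and Exceptional Capacities

If $P$ has finite support, then $V$ is piecewise affine and almost every capacity is flat.

Suppose instead that the conditional density of $r$ given $a$ is uniformly bounded, and that $b_j<P[a_j]$ for some $j$. Then every regular $b$ is curved. Indeed, ties have probability zero, and the consumption $P[a\mathbf 1\{r>a^\top\lambda'\}]$ is Lipschitz in $\lambda'$. Some $\lambda_i$ is positive, since accepting everything is infeasible. Raising $b_i$ by a small $\varepsilon$ raises the consumption of resource $i$ by $\varepsilon$. The price must therefore move by at least $c\varepsilon$, so $H\neq0$.

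The exceptional set cannot be dropped. Take $m=1$, $a=1$, $r$ uniform on $\{1/2,1\}$, and $b=1/2$. If $Y$ orders have reward $1$, any policy earns at most $T/4+\min(Y,T/2)/2$. Its regret is thus $\Omega(\sqrt T)$; compare Bumpensanti and Wang (2020). All prices in this example are positive, so it satisfies Assumption 2 of Chen, Li and Ye. Their bounded-regret statement therefore needs a further hypothesis, and we use none of their theorems.

### 3.3 Details on the Damped Step

Plain re-solving corrects a load error $g$ by reversing the decisions of a population of mass about $|g|$. A damped step overshoots by $W_k$ and gives the result weight about $|g|/W_k$. The same correction is then shared by more customers, each of whom is affected only slightly. Letting $W_k$ grow slowly with $n_k$ makes the damping costs in both regret and unfairness geometric series. This is what avoids a logarithmic loss.

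## 4 Technical Analysis

### 4.1 Setup

Let $\lambda$ be a price at $b$, let $z=r-a^\top\lambda$, and let $y^*$ be any optimal rule. Complementary slackness gives, for every policy,
$$\mathrm{Reg}=\mathbb E\Big[\lambda^\top B_{T+1}+\sum_tP\big[|z|\,|y_t-y^*|\big]\Big]. \tag{3}$$
Under (R1), every central plan satisfies
$$\|y-y^*\|_1\le\max(K,1/\delta)\,|c_P(w)-b| . \tag{4}$$
Under (R2), the prices at $b\pm\varepsilon u$ are nonnegative, so
$$(Hu)_i\ne0\ \Longrightarrow\ \lambda_i>0. \tag{5}$$

For a distribution $Q$ with price $\lambda^Q$ at $b$, define the *loss* of a plan by
$$L(w)=V_Q(b)+(\lambda^Q)^\top(c_Q(w)-b)-Q[ry].$$
It is affine in $w$, and nonnegative by weak duality. The next lemma transfers what we need from $P$ to its neighbors, for which $b$ need not be regular.

**Lemma 2.** *Let $b$ be regular and $h=\sum_{i,j}|H_{ij}|$. Each $Q\in\mathcal N(\varepsilon)$ has a price at $b$ satisfying*
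$$\lambda^Q=\lambda+H\,(P-Q)[ay^*]+o(\varepsilon),$$
*uniformly as $\varepsilon\to0$. For each $\gamma>0$ there are $\varepsilon_0>0$ and $K_3$ with the following property. If $0\le\varepsilon\le\varepsilon_0$, every central plan with $u=c_Q(w)-b$ satisfies*
$$Q[|y-y^*|]\le C(\varepsilon+|u|),\qquad L(w)\le\gamma\varepsilon^2+(h+\gamma)|u|^2+K_3|u|^3,$$
*where $C$ does not depend on $\gamma$.*

### 4.2 Stability of the Analytic Center

Each order defines a hyperplane in price space. The $L^1$ distance between two threshold rules is the probability that this hyperplane separates their prices. If the analytic center moved quickly near many capacities, there would be more well-separated rules than the following lemma permits.

**Lemma 3.** *Let $f$ be a random affine function on $\mathbb R^m$ that is almost surely nonzero at $p_1,\dots,p_J$. Suppose $\rho_1,\dots,\rho_J\in(0,1]$ satisfy $\Pr(f(p_i)f(p_j)<0)>\rho_i+\rho_j$ for all $i\ne j$. Then $\sum_j\rho_j^m\le(3m)^m$.*

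### 4.3 Bounds for Regret and Unfairness

**Proposition 1.** *Let the orders have distribution $Q$. Suppose there are a rule $y^\circ$ and numbers $K\ge1$ and $K_0,K_2,K_3\ge0$ such that every central plan, with $u=c_Q(w)-b$, satisfies*
$$\|y-y^\circ\|_1\le K(N^{-1/2}+|u|),\qquad L(w)\le K_0+K_2|u|^2+K_3|u|^3 .$$
*Then Algorithm 1 has*
$$\mathrm{Reg}\le K_0T+C\big[1+K_2(T/N+\log T)+K_3(1+T/N^{3/2})\big],$$
$$\mathrm{TI}_q\le CK^2(N^{1-1/q}+\log T),$$
*where $C$ depends only on $m$, $\delta$ and $q$.*

### 4.4 Lower Bounds

Curvature produces a set of customers whom two nearby distributions must treat in opposite ways.

**Lemma 4.** *Let $b$ be curved. For every small $\varepsilon>0$ there are $Q\in\mathcal N(\varepsilon)$ and a set $D$ with $P(D)\ge c\varepsilon$, such that on $D$ the quantities $r-a^\top\lambda$ and $r-a^\top\lambda^Q$ have opposite signs and absolute values at least $c\varepsilon$.*

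## Appendix: Proofs

### A1 Proof of Theorem 1

**Smoothing.** For $\tau>0$, call $(y,s)$ a *$\tau$-plan* if $y=\psi((r-a^\top\mu)/\tau)$ with $\mu,s\ge0$ and $\mu^\top s=0$. A central plan is the pointwise limit, as $\tau\to0$, of the $\tau$-plans with $\mu=\lambda+\tau\nu$ and the same slack.

Let $\phi(x)=\max_{0<y<1}\{xy+\tau\log y+\tau\log(1-y)\}$, so that $\phi'(x)=\psi(x/\tau)$. The $\tau$-plans with load $d$ correspond to the minimizers of $\mu^\top d+P[\phi(r-a^\top\mu)]$ over $\mu\ge0$. Inserting a small constant $y$ into $\phi$ shows that this objective is coercive, locally uniformly in $d>0$. Thus minimizers exist and are locally bounded.

For two $\tau$-plans with loads $d$ and $d'$, the Lipschitz bound on $\psi$ and complementarity give
$$8\tau\|y-y'\|_2^2\le(\mu-\mu')^\top P[a(y'-y)]\le(\mu-\mu')^\top(d'-d).$$
The rule is therefore a continuous function of the load $d>0$.

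**Separated plans.** For each $b$ where (R1) fails with constant $K$, choose a radius $\rho$ and two central plans witnessing the failure. Vitali's covering lemma gives countably many of these capacities $b_{(j)}$, with radii $\rho_j$, such that the closed cubes of radius $4\rho_j$ around them are disjoint. The cubes of radius $20\rho_j$ cover the failure set. It suffices to prove, for every finite subfamily, that
$$\sum_j\rho_j^m\le3(24m^2)^m/K. \tag{6}$$

Choose $\tau$ so small that, for each $j$, the two smoothed plans have loads within $2\rho_j$ of $b_{(j)}$ and rules more than $K\rho_j$ apart. Move the load along the segment joining these two loads. By continuity, the $L^1$ distance from the initial rule takes each of the values $0,3\rho_j,6\rho_j,\dots$ up to $K\rho_j$. This yields at least $K/3$ plans, to each of which we assign radius $\rho_j$.

Any two selected plans, with radii $\rho$ and $\rho'$, satisfy
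$$\|y-y'\|_1+\sum_i|s_i-s_i'|>\rho+\rho'. \tag{7}$$
On a common segment this follows from the triangle inequality. On different segments the left side is at least the distance between the loads, which exceeds $2(\rho+\rho')$.

**Packing.** Group the selected plans by $I=\{i:\mu_i>0\}$. Within a group, represent each plan by the point $p=\mu+s$. Let $f$ be one of the following, each with probability $1/2$:

- $f(p)=r-\tau\zeta-\sum_{i\in I}a_ip_i$, where $(r,a)\sim P$ and $\zeta$ independently has distribution function $\psi$;
- $f(p)=p_i-\omega$, where $i$ is uniform on $\{1,\dots,m\}$ and $\omega$ is uniform on $[0,2]$.

The first function separates two points with probability $\|y-y'\|_1$. Since slacks are at most $2$, the second separates them with probability at least $\sum_i|s_i-s_i'|/(2m)$. By (7), Lemma 3 applies with radii $\rho/(4m)$. Summing over the $2^m$ groups gives
$$\frac K3\sum_j\Big(\frac{\rho_j}{4m}\Big)^m\le(6m)^m,$$
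which is (6). Letting $K\to\infty$ shows that (R1) holds almost everywhere.

**The other properties.** Alexandrov's theorem says that the superdifferential of a concave function has the expansion in (R2) at almost every interior point of its domain (Villani 2009, Theorem 14.25).

Suppose (R1) and (R2) hold, but $v^\top ay^*$ is almost surely constant for some $v=Hu\ne0$. Put $\chi=\min(y^*,1-y^*)\operatorname{sign}(v^\top a)$. For $|\beta|\le1$, the plan $(y^*+\beta\chi,s^*)$ satisfies complementary slackness with $\lambda$. Hence $\lambda$ is a price at $b+\beta P[a\chi]$, and (R2) gives $HP[a\chi]=0$. It follows that $P[(v^\top a)\chi]=0$. Thus $v^\top a=0$ almost surely on $\{0<y^*<1\}$.

If $y^*=1$ almost surely, then $b\ge P[a]$. Since $H\ne0$, equality holds in some coordinate, and such $b$ form a null set.

Otherwise the constant is zero, so $v^\top a=0$ almost surely on $\{y^*>0\}$. Let $E$ be the smallest subspace containing $a$ almost surely on that event. By (5), $s_i^*>0$ implies $v_i=0$. Therefore
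$$b=P[ay^*]+s^*\in E+\operatorname{span}\{e_i:s_i^*>0\}\subseteq v^\perp .$$
By minimality, the consumption vectors of $\dim E$ independent orders span $E$ with positive probability. Only countably many subspaces can have this property. So $b$ lies in a fixed countable union of proper subspaces, which is a null set. ∎

### A2 Proof of Theorem 2

Apply Proposition 1, using Lemma 2 with $\varepsilon=0$ and $\gamma=1$. This gives the first two bounds.

For $N=T$ all epochs are plain. In the notation of A8, (4) gives $\|y^k-y^*\|_q\le(CX_k)^{1/q}$. By (11) and (12), $\mathrm{UF}_q\le C+C\sum_kn_k^{1-1/q}$, which is the claimed bound by (10).

Now suppose $V$ is affine within distance $2\rho$ of $b$, where $\rho\le\delta$. Central plans with loads near $b$ have zero loss. Proposition 1 then applies with $K_0=K_2=0$, and gives $\mathrm{Reg}\le C$.

Let $(y,s)$ be central with load $d$, where $|d-b|\le\rho$. Its price is $\lambda$. Let $\Theta_0=\{z=0\}$, and let $d^\circ$ be the load of the plan with rule $\mathbf 1\{z>0\}+\frac12\mathbf 1_{\Theta_0}$ and zero slack. For a fixed small $\beta>0$, write $d=\beta d^\circ+(1-\beta)d'$ with $|d'-b|\le2\rho$. Mixing that plan with an optimal plan for $d'$ gives an optimal plan $(\tilde y,\tilde s)$ with load $d$, such that $\beta/2\le\tilde y\le1-\beta/2$ on $\Theta_0$.

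Put $\xi=-a^\top\nu$. The definition of $\psi$ gives $\xi(\psi(\xi)-\tilde y)\ge\beta|\xi|/2-1$ on $\Theta_0$. On the other hand,
$$P[\xi(y-\tilde y)\mathbf 1_{\Theta_0}]=\nu^\top(s-\tilde s)\le0 .$$
Thus $P[|\xi|\mathbf 1_{\Theta_0}]\le2/\beta$.

Linear functions of $a$ restricted to $\Theta_0$ form a finite-dimensional space, on which the $L^1$ and $L^\infty$ norms are equivalent. So $\xi$ is uniformly bounded almost surely on $\Theta_0$. Since $\psi$ is bi-Lipschitz on bounded intervals, any two such central rules satisfy $\|y-y'\|_\infty\le C\|y-y'\|_1$. Letting $y'\to y^*$ gives $\|y-y^*\|_\infty\le C|d-b|$. The same bound is trivial for $|d-b|>\rho$. Hence
$$\mathrm{UF}_\infty\le C+C\sum_k\ell_k\,\mathbb EX_k^2\le C\log T. \qquad ∎$$

### A3 Proof of Theorem 3

Write $\varepsilon=A\sqrt{R/T}$.

**Upper bound in (a).** Here $\varepsilon\to0$ uniformly over the stated range. Use Lemma 2 with $\gamma=1/(4A^2)$, and take $N=C_1T/R$. Since $\varepsilon$ is a constant multiple of $N^{-1/2}$, Proposition 1 applies uniformly on $\mathcal N(\varepsilon)$. It gives
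$$\mathrm{Reg}\le R/4+C'(T/N+\log T),$$
where $C'$ does not depend on $C_1$. This is at most $R$ when $C_1=4C'$ and $R\ge4C'\log T$. The bound on $\mathrm{TI}_q$ follows because $\log T\le(T/R)^{1-1/q}$.

**Part (b).** Fix $\beta\in(0,A^{-2}]$ and take $N=\beta T/R$. Then $\varepsilon\le N^{-1/2}$, so the constant $K$ in Proposition 1 does not depend on $\beta$. Since $h=0$,
$$\mathrm{Reg}\le\gamma A^2R+C\big[1+\gamma(R/\beta+\log T)+K_3(1+RN^{-1/2}/\beta)\big].$$
This is at most $R$ for small $\gamma$ and large $T$. Thus $\limsup F_q/(T/R)^{1-1/q}\le C\beta^{1-1/q}$. Let $\beta\to0$.

**Lower bound in (a).** Take $Q$ and $D$ from Lemma 4, and a policy with regret at most $R$ under both $P$ and $Q$. Almost everywhere on $D$, the rule $y^*$ is $0$ or $1$, and every $Q$-optimal rule equals $1-y^*$. Define
$$p_t=P[|y_t-y^*|\mathbf 1_D]/P(D)\in[0,1],\qquad \alpha_t=\mathbb E_Pp_t,\qquad \beta_t=\mathbb E_Qp_t .$$
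Let $\bar\alpha$ and $\bar\beta$ be the time averages. Identity (3), applied under each distribution, gives
$$\max(\bar\alpha,1-\bar\beta)\le\frac{CR}{T\varepsilon^2}=\frac C{A^2}\le\frac1{10}$$
when $A$ is large.

We have $\mathrm{KL}(Q\|P)\le\varepsilon^2$. For $t\le t_0=\lceil2/(25\varepsilon^2)\rceil\le T$, Pinsker's inequality gives
$$|\alpha_t-\beta_t|\le1/5. \tag{8}$$
Hence $|\alpha_t-\bar\alpha|+|\beta_t-\bar\beta|\ge3/5$ for these $t$.

Hölder's inequality gives $\|y_t-y_{t'}\|_q\ge\frac12P(D)^{1/q}|p_t-p_{t'}|$ under either distribution. By Jensen's inequality,
$$\mathrm{TI}_q(P)+\mathrm{TI}_q(Q)\ge cP(D)^{2/q}\sum_{t\le t_0}\big[(\alpha_t-\bar\alpha)^2+(\beta_t-\bar\beta)^2\big]\ge c\,\varepsilon^{2/q-2}.$$
This is the required bound. Since $p_t$ is affine in $y_t$, the argument also applies to the expected rules. ∎

### A4 Proof of Theorem 4

**Part (a).** Use the preceding construction with $\varepsilon=T^{-1/2}$. By (8), $\alpha_t+(1-\beta_t)\ge4/5$ for $t\le t_0$. Therefore
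$$\mathrm{UF}_q(P)+\mathrm{UF}_q(Q)\ge cP(D)^{2/q}\sum_{t\le t_0}\big[\alpha_t^2+(1-\beta_t)^2\big]\ge cT^{1-1/q}.$$

**Lower bound in (b).** Fix $u$ with $v=Hu\ne0$. For small $\varepsilon$, choose a central plan $(y',s')$ with load within $\varepsilon^2$ of $b+\varepsilon u$. Write its price as $\lambda+\Delta$. Then $\Delta=\varepsilon v+o(\varepsilon)$ and $\|y'-y^*\|_1\le C\varepsilon$. Since $s'\to s^*$, we also have $\Delta^\top s^*=0$ for small $\varepsilon$.

We claim that $a^\top\Delta=0$ almost surely on $\{0<y^*<1\}$. Let $E$ be the smallest subspace containing $a$ almost surely on that event. If the claim fails, let $e$ be the normalized projection of $\Delta$ onto $E$. On that event $z=0$, so $y'\in\{0,1\}$ wherever $a^\top e\ne0$. Consequently
$$\|y'-y^*\|_1\ge c\,P[\min(y^*,1-y^*)\,|a^\top e|].$$
By compactness, the right side is bounded away from zero over unit vectors $e\in E$. This is impossible for small $\varepsilon$, which proves the claim.

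Put $z'=z-a^\top\Delta$ and $D'=\{z'\ne0,\ y'\ne y^*\}$. By the claim, $|y'-y^*|=1$ almost surely on $D'$, so $P(D')\le C\varepsilon$. Outside $D'$, every rule $y$ satisfies $z'(y-y^*)\le0$. Splitting the integral at $D'$ and using Hölder's inequality gives
$$-\Delta^\top P[a(y-y^*)]\le P[|z||y-y^*|]+C\varepsilon^{2-1/q}\|y-y^*\|_q .$$

Let $M=\sum_t(a_tx_t-P[ay_t])$, a martingale sum. Then $\sum_tP[a(y_t-y^*)]=Ts^*-B_{T+1}-M$. Sum the last inequality over $y=y_t$ and use $\Delta\ge-\lambda$ to get
$$\Delta^\top M\le\lambda^\top B_{T+1}+\sum_tP[|z||y_t-y^*|]+C\varepsilon^{2-1/q}\sum_t\|y_t-y^*\|_q .$$
The right side is nonnegative. By (3) and Cauchy–Schwarz,
$$\mathbb E(\Delta^\top M)_+\le R+C\varepsilon^{2-1/q}\sqrt{T\,\mathrm{UF}_q}. \tag{9}$$

We may assume $\mathrm{UF}_q\le c'T$ for a small constant $c'$, since otherwise there is nothing to prove. By (R3), the conditional variance of the $t$-th increment of $\Delta^\top M$ is at least
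$$\operatorname{Var}_P(\Delta^\top ay_t)\ge\varepsilon^2\big(c-C\|y_t-y^*\|_1\big).$$
So $Y=\Delta^\top M$ has $\mathbb EY^2\ge c\varepsilon^2T$. Azuma's inequality gives $\mathbb EY^4\le C\varepsilon^4T^2$. Since $\mathbb EY=0$,
$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\tfrac12(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge c_1\varepsilon\sqrt T .$$
Taking $\varepsilon=2R/(c_1\sqrt T)$ in (9) gives $\mathrm{UF}_q\ge c\varepsilon^{2/q-2}$, as required.

**Upper bound in (b).** Modify Algorithm 1 so that every epoch is damped, $\bar w_{k-1}$ is replaced by $(y^*,s^*)$ in Steps 3 and 4, and
$$W_k=\delta\min\big\{1,\ n_k^{-1/2}+RT^{-1/2}(T/n_k)^{1/4}\big\}.$$
Identity (2) still holds. After adding $y^*$ to the class in Lemma 1(c), so do (11)–(13) of A8.

Now $\eta_k\le\min(1,X_k/W_k)$, $L(y^*,s^*)=0$, and $|c_P(w_k)-b|\le W_k+X_k$. The loads are bounded, so Lemma 2 gives $L(w_k)\le C(W_k+X_k)^2$. Using (4), (11) and $W_k\ge\delta n_k^{-1/2}$, we get
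$$\mathbb EL(\bar w_k)\le Cn_k^{-1/2}W_k,\qquad \mathbb E\|y^k-y^*\|_q^2\le Cn_k^{-1}W_k^{2/q-2},$$
where epochs that are not run contribute zero. Multiplying by $\ell_k$ and summing with (10) gives
$$\mathrm{Reg}\le C(R+\log T),\qquad \mathrm{UF}_q\le C\big((T/R^2)^{1-1/q}+\log T\big).$$
Replacing $R$ by $R/(2C)$ finishes the proof. ∎

### A5 Proof of Lemma 1

(a) A central plan with load $d$ satisfies $Q[ry]=\lambda^\top d+Q[(r-a^\top\lambda)_+]$. Weak duality gives the claim.

(b) A solvable finite LP has a strictly complementary optimal pair (Goldman and Tucker 1956). So there are a price $\lambda$ and an optimal solution with $0<y<1$ on all tied types. Maximize $Q[(\log y+\log(1-y))\mathbf 1\{r=a^\top\lambda\}]$ over the optimal face. Resource constraint $i$ is an equality if $\lambda_i>0$ and an inequality otherwise. Since the constraints are linear, KKT multipliers $\nu$ exist, and they give a central plan. The conditions are semialgebraic, so the choice can be made measurably.

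(c) Whether a number $\omega\in(0,1)$ lies below $y(r,a)$ is determined by the signs of $r-a^\top\lambda$ and $\psi^{-1}(\omega)+a^\top\nu$. Central rules therefore form a VC-subgraph class whose index depends only on $m$. Such a class has polynomial $L^2$ covering numbers uniformly over probability measures, and multiplication by $a_i$ preserves this. For a bounded class with these covering numbers, the supremum of the empirical error has fourth moment $O(t^{-2})$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Convex combinations do not increase the supremum. Density follows by applying (b) to $\hat Q$ and letting $t\to\infty$. ∎

### A6 Proof of Lemma 2

A central plan with $Q$-load $b+u$ has $P$-load $b+u+(P-Q)[ay]$, which is within $|u|+\varepsilon$ of $b$. Hence (4) gives the first inequality. It also gives $|(P-Q)[a(y-y^*)]|\le C\varepsilon(\varepsilon+|u|)$. By Lemma 1(a) and (R2), the price of the plan is
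$$\lambda'=\lambda+H\big(u+(P-Q)[ay^*]\big)+o(\varepsilon+|u|).$$
Let $u\to0$ along central plans, using Lemma 1(c). Any limit point of $\lambda'$ is a price $\lambda^Q$ at $b$ with the stated expansion.

Since $\lambda'$ is a supergradient of $V_Q$ at $b+u$,
$$L(w)\le(\lambda^Q-\lambda')^\top u\le h|u|^2+o(\varepsilon+|u|)\,|u| .$$
This is at most $\gamma\varepsilon^2+(h+\gamma)|u|^2$ when $\varepsilon$ and $|u|$ are at most a suitable $\varepsilon_0$. For $|u|>\varepsilon_0$, use $L(w)\le1+C|u|\le K_3|u|^3$. ∎

### A7 Proof of Lemma 3

Draw $n$ independent copies of $f$. For large $n$, some realization separates each pair $p_i,p_j$ more than $(\rho_i+\rho_j)n$ times. Perturb the functions, keeping their signs at the points, so that their zero sets are hyperplanes in general position. This means that any $m$ of them meet in exactly one point, called a vertex, and no $m+1$ of them meet.

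Let $k_j=\lfloor\rho_jn/(3m)\rfloor$. Starting from $p_j$, make $m$ moves. After $i<m$ moves we lie on exactly $i$ hyperplanes. Within their intersection, fix a line through the current point that meets the other $n-i$ hyperplanes at distinct points. One direction along this line meets at least $(n-i)/2\ge k_j$ of them. Move to any of the first $k_j$.

The $k_j^m$ possible walks select different ordered $m$-tuples of hyperplanes, so they reach at least $k_j^m/m!$ vertices. Each walk meets at most $mk_j\le\rho_jn/3$ hyperplanes. No vertex is reached from both $p_i$ and $p_j$, because the two walks together would have to meet every hyperplane separating these points. Hence
$$\sum_j\frac{k_j^m}{m!}\le\binom nm\le\frac{n^m}{m!}.$$
Let $n\to\infty$. ∎

### A8 Proof of Proposition 1

Write $c(w)=c_Q(w)$, and $\|X\|_{(4)}=(\mathbb E|X|^4)^{1/4}$ for a random variable $X$. Let $\bar k$ be the epoch at which the algorithm stops. We freeze $b^k$ from $\bar k$ onward, and freeze $y^k$ at the last rule used. The quantities $\eta_k$, $g_k$, $L(\bar w_k)$, and $S_{k,j}$ and $G_k$ below, are set to zero for $k\ge\bar k$.

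**Epochs.** Whenever $\ell_k\ge1$, we have $\delta n_k/2\le\ell_k\le\delta n_k$ and $n_{k+1}/n_k\in[3/4,5/4]$. Thus $n_k$ first rises and then falls geometrically. There are $O(\log T)$ epochs, and for fixed $\beta>0$,
$$\sum_{k:\,n_k\le x}n_k^\beta\le Cx^\beta,\qquad\sum_{k:\,n_k\ge x}n_k^{-\beta}\le Cx^{-\beta}. \tag{10}$$

**Inventory.** Let $Z_k$ be the supremum in Lemma 1(c) for the first $t_k$ orders. By (2), for $k<\bar k$,
$$(T-t_{k+1})(b^{k+1}-b^k)=\ell_k\big(\hat c_k(\bar w_k)-c(\bar w_k)\big)-\sum_{t_k<t\le t_{k+1}}\big(a_tx_t-Q[ay^k]\big).$$
The first term is at most $\ell_kZ_k$ in norm. The second is a sum of bounded, centered, conditionally independent vectors. So $\|b^{k+1}-b^k\|_{(4)}\le C\sqrt{n_k}/(T-t_k)$. Sum this using (10), separately before and after time $T/2$. With $X_k=|b^k-b|+Z_k$, we obtain
$$\|b^k-b\|_{(4)}\le C(T-t_k)^{-1/2},\qquad \|X_k\|_{(4)}\le Cn_k^{-1/2}. \tag{11}$$
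Markov's inequality then gives
$$\mathbb E(T-t_{\bar k})\le1/\delta+C\sum_k(T-t_k)^{-1}\le C. \tag{12}$$

The update of the virtual inventory implies
$$\mathbb E\sum_{k<\bar k}\ell_k\big(c(\bar w_k)-b\big)=\mathbb E\big[(T-t_{\bar k})(b-b^{\bar k})\big].$$
One step moves $b^k$ by at most $\ell_k/(T-t_{k+1})\le1$, so the right side is bounded by (12). Also $(\lambda^Q)^\top b\le1$. The definition of $L$ now gives
$$\mathrm{Reg}\le C+\sum_k\ell_k\,\mathbb EL(\bar w_k). \tag{13}$$

**Mixtures.** In every epoch that is run, $|c(w_k)-b|\le W_k+X_k$. In a damped epoch, (2) gives $|g_k|\le X_k+X_{k-1}$. Since $\eta_k\le\min(1,|g_k|/W_k)$, for $j=1,2,3$ we have
$$\eta_k|c(w_k)-b|^j\le4\big(|g_k|W_k^{j-1}+X_k^j\big).$$
By (11) and the choice of $W_k$, the right side has expectation at most $CN^{-j/2}(n_k/N)^{-1/4}$. For $j=1$ the same bound holds for its $\|\cdot\|_{(4)}$ norm.

Unrolling Step 4 gives a convex combination $\bar w_k=\sum_i\omega_{ki}w_i$ with $\omega_{ki}\le\eta_i$. Here $i$ runs from the most recent plain epoch to $k$. If epoch $k$ is damped, that plain epoch has $n_i\ge4N/5$. Define $S_{k,j}=\sum_i\omega_{ki}|c(w_i)-b|^j$. Summing with (10) gives
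$$\mathbb ES_{k,j}\le C\min(n_k,N)^{-j/2},\qquad \|S_{k,1}\|_{(4)}\le C\min(n_k,N)^{-1/2}. \tag{14}$$

**Regret.** Since $L$ is affine, $L(\bar w_k)\le K_0+K_2S_{k,2}+K_3S_{k,3}$. Substituting into (13), and using (14) and (10), proves the regret bound.

**Unfairness.** For $2\le k<\bar k$, let $G_k$ be the $L^1$ distance between the rule of $w_k$ and $y^{k-1}$. Comparing both with $y^\circ$ gives
$$G_k\le K\big(2N^{-1/2}+W_k+X_k+S_{k-1,1}\big).$$
Rules take values in $[0,1]$, so the jump $J_k=\|y^k-y^{k-1}\|_q$ is at most $\eta_kG_k^{1/q}$. Set $J_1=0$.

In a plain epoch, $\|G_k\|_{(4)}\le CKn_k^{-1/2}$, and so $n_k\mathbb EJ_k^2\le CK^2n_k^{1-1/q}$.

In a damped epoch, $W_k\ge\delta N^{-1/2}$. Thus $\|G_k\|_{(4)}\le CKW_k$, while $\|\eta_k\|_{(4)}\le Cn_k^{-1/2}/W_k$. Cauchy–Schwarz gives
$$n_k\mathbb EJ_k^2\le CK^2W_k^{2/q-2}\le CK^2\Big(1+N^{1-1/q}(n_k/N)^{-(1-1/q)/4}\Big).$$
Summing by (10), or counting the epochs if $q=1$, we obtain
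$$\sum_kn_k\mathbb EJ_k^2\le CK^2(N^{1-1/q}+\log T). \tag{15}$$

Let $k^*$ maximize $n_k$. By the triangle inequality, Cauchy–Schwarz and (10),
$$\|y^k-y^{k^*}\|_q^2\le\Big(\sum_{j:\,n_j\ge n_k}J_j\Big)^2\le Cn_k^{-1/2}\sum_{j:\,n_j\ge n_k}n_j^{1/2}J_j^2 .$$
Multiply by $\ell_k\le n_k$, sum over $k$, and exchange the sums. This yields
$$\sum_k\ell_k\|y^k-y^{k^*}\|_q^2\le C\sum_jn_jJ_j^2 .$$
The periods before the first epoch and after stopping contribute $O(1)$ in expectation, by (12). Apply (1) with $y=y^{k^*}$, and then (15). ∎

### A9 Proof of Lemma 4

Let $\Sigma=\operatorname{Cov}_P(ay^*)$. Since $H\ne0$, (R3) gives $\Sigma H\ne0$, and hence $H\Sigma\ne0$. Choose $\xi$ with $H\Sigma\xi\ne0$, scaled so that $f=\xi^\top(ay^*-P[ay^*])$ satisfies $|f|\le1$. Set
$$u=\Sigma\xi,\qquad v=Hu,\qquad dQ=(1-\varepsilon f)\,dP .$$
Because $H$ is negative semidefinite and $Hu\neq0$, we have $v^\top u<0$. Lemma 2 gives $\lambda^Q=\lambda+\varepsilon v+o(\varepsilon)$.

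For $j=1,2$, choose a central plan $(y^{(j)},s^{(j)})$ with $P$-load within $\varepsilon^2$ of $b+j\varepsilon u/3$. Its price is $\lambda^{(j)}=\lambda+j\varepsilon v/3+o(\varepsilon)$. By (5), $v^\top s^{(j)}=0$ for small $\varepsilon$. Therefore
$$P\big[(v^\top a)(y^{(2)}-y^{(1)})\big]=\varepsilon v^\top u/3+O(\varepsilon^2).$$
By (4), $\|y^{(2)}-y^{(1)}\|_1\le C\varepsilon$. For a small constant $c_0$, orders with $|v^\top a|<c_0$ thus contribute at most $\varepsilon|v^\top u|/6$ in absolute value. It follows that
$$D=\{|v^\top a|\ge c_0,\ y^{(1)}\ne y^{(2)}\}$$
has probability at least $c\varepsilon$.

On $D$, the reward $r$ lies between $a^\top\lambda^{(1)}$ and $a^\top\lambda^{(2)}$. So for some $\kappa\in[1/3,2/3]$ depending on the order,
$$r-a^\top\lambda=\kappa\varepsilon\,v^\top a+o(\varepsilon),\qquad r-a^\top\lambda^Q=-(1-\kappa)\varepsilon\,v^\top a+o(\varepsilon),$$
with errors uniform on $D$. For small $\varepsilon$, these have opposite signs and absolute values at least $c_0\varepsilon/4$. ∎
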